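# A Short Proof of the Half-Population Threshold for σ-Self-Adaptation on Linear Fitness Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hansen (2006) states that, on a linear fitness function, σ-self-adaptation with intermediate multi-recombination and unbiased step-size operators enlarges the step-size exactly when $\mu<\lambda/2$. We give a short, self-contained proof. Two strategies run on mirrored populations, with $\mu$ and $\lambda-\mu$ survivors, together keep every offspring once. This yields Hansen's theorems under their original assumptions. The direction of the step-size change, for which that paper relies on simulations, follows from coin tossing and bubble sort. The proof uses no densities and no calculus, and it allows ties.

**Keywords**

Evolution strategy, self-adaptation, truncation selection, linear fitness function, coupling.

## 1 Introduction

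In σ-self-adaptation (σSA), each offspring draws a step-size and uses it to mutate its search point. The $\mu$ fittest of $\lambda$ offspring survive and pass on their step-sizes. We consider maximization of

$$f_{\text{linear}}(\boldsymbol x)=f_0+\langle\boldsymbol v,\boldsymbol x\rangle,\qquad \boldsymbol x\in\mathbb R^n,\quad \boldsymbol v\ne\mathbf 0 .$$

On this function the step-size ought to grow. For related strategies, such growth is the main condition in the convergence analysis of Touré et al. (2021).

Building on observations of Ostermeier (1997), Hansen (2006) proves three theorems for symmetrically distributed offspring. Opposite fitness ranks have equal step-size distributions (Theorem 1 there). With unbiased operators, keeping $\mu$ and keeping $\lambda-\mu$ offspring move the step-size in opposite directions (Theorem 2). Keeping half leaves it unbiased (Theorem 3). Each theorem is derived from the previous one. The main conclusion, stated in the abstract and the summary, is that the step-size grows if and only if $\mu<\lambda/2$. The three theorems leave open on which side of $\lambda/2$ growth occurs, and this part of the conclusion is supported by experiments.

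We prove the three theorems and the full conclusion. The reflection we use is Hansen's, and we do not improve on his two-sentence proof of the first theorem. Used as a coupling of two strategies, however, the reflection gives the other two theorems in one line, without passing through the first. The direction takes two short lemmas.

The closest work on the direction that we know of concerns contests. Gaba et al. (2004) show that a contestant benefits from higher variability when fewer than half of the contestants win, and from lower variability when more than half win. Evans et al. (2014, Proposition 2.1) use integration by parts to show that, among three or more independent centered Gaussian scores, a larger scale gives a larger probability of being the single winner. They note that the argument extends to symmetric densities. Thus the threshold itself is known, and our contribution is the elementary proof.

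The ingredients are classical. Balakrishnan et al. (1993) give a probabilistic reduction of symmetric order statistics to those of the absolute values. The random ranking in Lemma 1 is the one-shelf shuffle of Diaconis et al. (2013), whose position probabilities are given by Clay (2025). The exchange step in Lemma 2 is the one behind the rearrangement inequality (Hardy et al., 1934). No result from these works is assumed.

Section 2 shows the idea in the smallest cases. Section 3 states the assumptions, and Section 4 contains the theorem and its proof. Section 5 treats specific algorithms, and Section 6 concludes.

## 2 Motivation: The $(1,3)$-σSA-ES Succeeds

List the offspring of a single parent by the length of their steps along the gradient, longest first. A fair coin decides whether each step points uphill or downhill. The first offspring is the best if it goes uphill and the worst otherwise.

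For $\lambda=2$ the survival probabilities are therefore $\frac12,\frac12$, and selection is blind to length. For $\lambda=3$ the second offspring wins exactly when the first goes downhill and the second uphill. The probabilities are now $\frac12,\frac14,\frac14$, so selection favors the longest step.

We will show that these probabilities decrease along the list whenever $\mu<\lambda/2$, and that favoring long steps favors large step-sizes.

## 3 The Evolutionary Algorithm

We study one generation, conditional on the parents. The offspring $(S_k,X_k)$, $k=1,\dots,\lambda$, are independent and identically distributed, with step-size $S_k\in\mathbb R$ and search point $X_k\in\mathbb R^n$. The $i$-th best offspring has index $i{:}\lambda$, and $\sim$ denotes equality in distribution. The first two assumptions are those of Hansen (2006).

**Assumption 1 (Symmetry)** *For some $\boldsymbol p\in\mathbb R^n$, we have $(S_k,X_k-\boldsymbol p)\sim(S_k,\boldsymbol p-X_k)$.*

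Ranking by fitness is the same as ranking by $F_k=\langle\boldsymbol v,X_k-\boldsymbol p\rangle$, and

$$(S_k,F_k)\sim(S_k,-F_k).\tag{1}$$

Ties may be broken by any rule that uses only fitness values, indices and independent randomness. Given these data, the distribution of $S_k$ is determined by the value of $F_k$ alone. Hence all such rules give the same distribution of $S_{i:\lambda}$, and we may use whichever is convenient.

**Assumption 2 (σ-Stationarity)** *For some strictly increasing $h$, the expectation $\mathrm E[h(S_k)]$ equals the average $h_0$ of $h$ over the parental step-sizes.*

The usual choice is $h=\log$. Put $H_k=h(S_k)-h_0$, so that $\mathrm E[H_k]=0$. The expected step-size change with $\mu$ survivors is

$$\Delta_\mu=\frac1\mu\,\mathrm E\Big[\sum_{i=1}^{\mu}H_{i:\lambda}\Big].\tag{2}$$

From now on we hold the offspring distribution and $h_0$ fixed, and let $\mu$ in (2) range over $1,\dots,\lambda$.

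The last assumption is needed only for the direction. It is Hansen's setting of intermediate multi-recombination (Proposition 2 there), in which $\boldsymbol p$ is the mean of the parents, with degenerate cases excluded.

**Assumption 3 (Common Center)** *We have $X_k=\boldsymbol p+S_kZ_k$, where $S_k\ge0$, $Z_k\sim-Z_k$, and $Z_k$ is independent of $S_k$. The pairs $(S_k,Z_k)$ are independent and identically distributed. Neither $S_k$ nor $\langle\boldsymbol v,Z_k\rangle$ is almost surely constant.*

Replacing $Z_k$ by $-Z_k$ shows that Assumption 3 implies Assumption 1.

## 4 Theoretical Results

**Theorem 1** *Under Assumption 1, the following hold on $f_{\text{linear}}$.*

*(a) For every $i$, $S_{i:\lambda}\sim S_{\lambda+1-i:\lambda}$. If fitness and step-size have finite variances, they are uncorrelated.*

*(b) Under Assumption 2, for $1\le\mu<\lambda$,*

$$\mu\,\Delta_\mu+(\lambda-\mu)\,\Delta_{\lambda-\mu}=0.\tag{3}$$

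*In particular, $\Delta_\mu=0$ if $\lambda=2\mu$.*

*(c) Under Assumptions 2 and 3, $\Delta_\mu>0$ if and only if $\mu<\lambda/2$, and $\Delta_\mu<0$ if and only if $\lambda/2<\mu<\lambda$.*

Part (a) is Hansen's Theorem 1 and Corollary 1. The two algorithms in his Theorem 2 have the same baseline $h_0$ and, up to translation, the same offspring distribution. Their expected step-size changes are thus $\Delta_\mu$ and $\Delta_{\lambda-\mu}$, so (b) contains his Theorems 2 and 3. Part (c) is the main conclusion of that paper.

**Proof of (a) and (b)** Mirror the population: replace every $F_k$ by $-F_k$, keep the step-sizes, and reverse the ranking. By (1) the distribution of the population is unchanged, while opposite ranks are exchanged and $\operatorname{Cov}(S_k,F_k)$ changes sign. This gives (a).

The $\mu$ best of the original population and the $\lambda-\mu$ best of the mirrored one together contain every index exactly once. Hence the left side of (3) equals $\mathrm E[H_1+\dots+H_\lambda]=0$. □

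For (c), let $\pi(1),\dots,\pi(\lambda)$ list the offspring by decreasing $|F_k|$, with equal values ordered by index. The first lemma says that selection favors the front of this list.

**Lemma 1 (Coin Tossing)** *Let Assumptions 1 and 2 hold and let $\mu<\lambda/2$. There are constants $w_1\ge\dots\ge w_\lambda$, not all equal, such that*

$$\mu\,\Delta_\mu=\mathrm E\Big[\sum_{j=1}^{\lambda}w_jH_{\pi(j)}\Big].\tag{4}$$

**Proof** Give each offspring the sign of $F_k$, tossing a fresh fair coin if $F_k=0$. By (1), the signs are independent fair coins, independent of all the pairs $(S_k,|F_k|)$.

An offspring with a plus sign is at least as fit as all those after it in $\pi$, and one with a minus sign is at most as fit. We can therefore rank the population by going through $\pi$: *a plus takes the best free rank, and a minus takes the worst free rank.*

Put $\nu=\lambda-\mu$. A plus survives exactly when fewer than $\mu$ pluses precede it. A minus survives exactly when at least $\nu$ minuses precede it. Let $B_m$ be the number of heads in $m$ fair tosses. Given all the pairs $(S_k,|F_k|)$, offspring $\pi(j)$ thus survives with probability

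$$w_j=\tfrac12\Pr(B_{j-1}<\mu)+\tfrac12\Pr(B_{j-1}\ge\nu),$$

which proves (4). One more toss raises the count to $r$ exactly when it stood at $r-1$ and the toss is heads. Hence, for $1\le j<\lambda$,

$$w_j-w_{j+1}=\tfrac14\big(\Pr(B_{j-1}=\mu-1)-\Pr(B_{j-1}=\nu-1)\big).\tag{5}$$

The probabilities of $B_{j-1}$ decrease with distance from $(j-1)/2$. The numbers $\mu-1<\nu-1$ have midpoint $(\lambda-2)/2\ge(j-1)/2$, so $\mu-1$ is at least as close to $(j-1)/2$ as $\nu-1$ is. Thus (5) is nonnegative. It is positive for $j=\mu$, where only the second probability vanishes. □

The second lemma says that the front of the list carries the larger step-sizes.

**Lemma 2 (Sorting)** *Under Assumptions 2 and 3, the right side of (4) is positive for any constants $w_1\ge\dots\ge w_\lambda$ that are not all equal.*

**Proof** Put $R_k=|\langle\boldsymbol v,Z_k\rangle|$, so that $|F_k|=S_kR_k$. Let $\rho$ list the offspring by decreasing $R_k$, with equal values ordered by index. For any list $\alpha$, write $L(\alpha)=\sum_jw_jH_{\alpha(j)}$. Since $\rho$ is independent of the step-sizes, $\mathrm E[L(\rho)]=0$.

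Turn $\rho$ into $\pi$ by bubble sort, that is, by repeatedly exchanging neighbors whose order disagrees with $\pi$. *No offspring overtakes one with a larger step-size.* Indeed, let $k$ precede $l$ in $\rho$ and let $S_k>S_l$. Then either $S_kR_k>S_lR_l$, or $R_k=R_l=0$ and both lists order the pair by index. In both cases $k$ also precedes $l$ in $\pi$.

So when $l$ overtakes $k$ at positions $j$ and $j+1$, the value of $L$ changes by

$$(w_j-w_{j+1})(H_l-H_k)\ge0.\tag{6}$$

Therefore $L(\pi)\ge L(\rho)$ for every outcome.

For strictness, choose $0<a<b$ with $\Pr(S_1\le a)>0$ and $\Pr(S_1\ge b)>0$, and then $r>0$ with $\Pr(ar\le R_1<br)>0$. These exist because $S_1$ is not constant and $\Pr(R_1>0)>0$. By independence, with positive probability all $R_k$ lie in $[ar,br)$, offspring $\rho(1)$ has step-size at most $a$, and all others have step-size at least $b$. Then $\rho(1)$ is the only offspring with $|F_k|<abr$, so it moves from the first position to the last. One of its exchanges occurs where $w_j>w_{j+1}$, and there (6) is strict. Hence $\mathrm E[L(\pi)]>\mathrm E[L(\rho)]=0$. □

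**Proof of (c)** The two lemmas give $\Delta_\mu>0$ for $\mu<\lambda/2$. By (3), $\Delta_\mu=0$ for $\mu=\lambda/2$ and $\Delta_\mu<0$ for $\lambda/2<\mu<\lambda$. Finally, $\Delta_\lambda=\mathrm E[H_1]=0$. □

## 5 Algorithms and the Role of the Assumptions

**Standard strategies.** Hansen's $\mathrm{ES}_{\mathrm{IG}}$ and $\mathrm{ES}_{\mathrm{I\,w/o}}$ generate

$$S_k=\bar\sigma_k\exp(Y_k),\qquad X_k=\boldsymbol p+S_kZ_k,$$

with independent $Y_k\sim\mathcal N(0,\tau^2)$, $\tau>0$, and $Z_k\sim\mathcal N(\mathbf 0,\mathbf I)$. In $\mathrm{ES}_{\mathrm{IG}}$, $\bar\sigma_k$ is the geometric mean of the parental step-sizes. In $\mathrm{ES}_{\mathrm{I\,w/o}}$, it is one of them, drawn uniformly and independently. Both strategies satisfy all three assumptions with $h=\log$.

For $\lambda=20$, Theorem 1 gives an increase for $\mu=1,\dots,9$, a decrease for $\mu=11,\dots,19$, and no expected change for $\mu=10,20$. These are the last two columns of Table 1 in Hansen (2006).

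**Assumptions 1 and 2 do not determine the direction.** Take $n=1$, $f_{\text{linear}}(x)=x$, $\mu=1$, $\lambda=3$, and a parent at $0$ with step-size $1$. Let $Y_k$ and $\varepsilon_k$ be independent fair signs, and set

$$S_k=e^{Y_k},\qquad Z_k=\varepsilon_kS_k^{-2},\qquad X_k=S_kZ_k.$$

Assumptions 1 and 2 hold with $h=\log$, as does all of Assumption 3 except the independence of $Z_k$ and $S_k$. The best offspring lies at $e,\ e^{-1},\ -e^{-1},\ -e$ with probabilities $\frac{37}{64},\frac{19}{64},\frac7{64},\frac1{64}$. Its log step-size is then $-1,1,1,-1$, respectively. Thus $\Delta_1=-\frac3{16}$, although $\mu<\lambda/2$.

**The excluded cases.** If $S_k$ or $\langle\boldsymbol v,Z_k\rangle$ is constant, fitness is independent of step-size and every $\Delta_\mu$ is zero. The same can happen with signed step-sizes, for example when $S_k$ is a fair sign, $h$ is the identity and $h_0=0$. So (c) would be false without these exclusions. Parts (a) and (b) do not need them.

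## 6 Summary and Conclusions

The threshold $\mu=\lambda/2$ follows from three observations.

- **Mirroring.** Selecting $\lambda-\mu$ offspring in the mirrored population keeps exactly those that selecting $\mu$ discards. The two expected step-size changes therefore balance, as in (3).
- **Coin tossing.** Given the step lengths along the gradient, fair coins decide the ranking. For $\mu<\lambda/2$ they favor the longer steps.
- **Sorting.** Multiplying raw mutation lengths by step-sizes never moves an offspring ahead of one with a larger step-size.

The first observation gives the theorems proved by Hansen (2006). The other two establish the direction seen in his experiments, for every symmetric mutation distribution and every step-size distribution allowed by Assumptions 2 and 3.
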